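\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\roll}[1]{\mathtt{#1}}
\newcommand{\NC}{\ensuremath{\mathrm{NC}^1}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\onbar}{\mathrm{bar}}
\begin{document}
\title{Backgammon with Known Dice is Hard\\ on the Standard Board}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Backgammon with Known Dice is Hard on the Standard Board}
\institute{}
\maketitle

\begin{abstract}
Existing hardness results for backgammon enlarge the board and add pieces. We ask how hard the ordinary game is, with 24 points, 15 pieces per player and the usual opening position, when the rolls are known in advance and form the input. We show that deciding whether a player can win is \NC-Complete if the rolls are listed, and PSPACE-Complete if they are given by a circuit that computes the $t$-th roll from $t$. Both results hold whether or not the opponent's strategy is known. The computation takes place in an ending with one piece on each side, where every move is forced and repeated captures simulate the symmetric group $S_5$. Without captures, the problem for listed rolls falls into \AC.
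\end{abstract}

\section{Introduction}
Backgammon is a race in which two players move pieces in opposite directions according to dice. A lone piece can be captured and sent back to its start, so a game has no fixed maximum length.

The complexity of a board game is normally studied by letting the board grow, as was done for chess and checkers (see the survey \cite{demaine}). Witter \cite{witter} took this approach to backgammon. On a long board with many pieces and known rolls, he gave an NP-Hardness reduction for a known opponent's strategy and a PSPACE-Hardness reduction for an unknown one. He also treated unknown rolls, and he asked which classes contain these problems. His reductions start from specially built positions, whose reachability is not established.

The setting of known rolls has a feature that chess and checkers lack. Its input can grow while the board stays the same, because the sequence of rolls can be arbitrarily long. This leads to our question: \emph{how hard is backgammon with known rolls if we do not generalize it at all?}

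We answer the question for two ways of presenting the rolls, as summarized in Table~\ref{tab:results}. If the rolls are listed, the problem is complete for \NC, the class decided by circuits of logarithmic depth and bounded fan-in. If the rolls are described by a circuit, the problem is PSPACE-Complete. In both cases the game starts from the usual opening position and follows the usual rules.

\begin{table}[h]
\centering
\caption{Deciding whether a player can win when the rolls are known.}
\label{tab:results}
\begin{tabular}{|l|c|c|}
\hline
Setting & Known strategy & Unknown strategy\\
\hline
Generalized board \cite{witter} & NP-Hard & PSPACE-Hard\\
Standard board, listed rolls & \NC-Complete & \NC-Complete\\
Standard board, rolls from a circuit & PSPACE-Complete & PSPACE-Complete\\
\hline
\end{tabular}
\end{table}

Witter also allows the rolls to be described compactly \cite[Lemma 1]{witter}. When the description is a circuit, our results recover both of his bounds for known rolls on the standard board, and they raise the first from NP to PSPACE. For listed rolls, they show that his NP-Hardness cannot hold on the standard board unless $\mathrm{P}=\mathrm{NP}$.

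Our reductions rest on the theorem of Barrington \cite{barrington} that products in $S_5$ can evaluate Boolean formulas, and on its extension to PSPACE by Cai and Furst \cite{cai} (see also \cite{hertrampf}). The closest work on games that we know of concerns Tetris. Baccherini and Merlini \cite{baccherini} model Tetris on a fixed board by regular languages. Jentsch and Nehaniv \cite{jentsch} found $S_5$ by computer in a $3\times4$ version with triominoes, modified to restart after a loss, and deduced a form of computational universality. Our contribution is to find $S_5$ in the unmodified game of backgammon, and to do so in a way that competing players cannot disturb.

There are two obstacles. First, a fixed board has no room for gadgets representing variables or clauses. Our gadgets are instead sequences of rolls, which permute five positions having one piece on each side. Second, the players begin with 30 pieces and many choices, and one of them would like to spoil the simulation. We give 35 opening rolls that remove 28 pieces. Only one decision in this opening affects where it ends, and the alternative to the intended line loses.

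In Section~\ref{sec:rules}, we state the rules and define the problems. In Section~\ref{sec:nc}, we build the gadgets and prove \NC-Completeness. In Section~\ref{sec:pspace}, we prove PSPACE-Completeness. In Section~\ref{sec:capture}, we show that captures are necessary for the first result.

\section{Backgammon without Generalization}\label{sec:rules}
Number the points $1,\dots,24$. Black moves upward and has home $19,\dots,24$. White moves downward and has home $1,\dots,6$. We write $x^k$ for $k$ pieces on point $x$. The opening position is
\[
\text{Black: } 1^2\;12^5\;17^3\;19^5,\qquad \text{White: } 24^2\;13^5\;8^3\;6^5 .
\]

We write $\roll{65}$ for the roll of a six and a five, and similarly for other rolls. Two different numbers give one move of each length, in either order. A double gives four moves of its length. A player must make as many of these moves as possible, and must use the larger number if either can be used but not both. A piece cannot land on a point that holds two or more opposing pieces. If it lands on a single opposing piece, that piece is captured and placed on the \emph{bar}. The bar acts as point $0$ for Black and as point $25$ for White. A player with pieces on the bar must enter them all before moving any other piece.

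A player whose remaining pieces are all home may \emph{bear off}. Black's pieces leave at $25$ and White's at $0$. A die showing $d$ can bear off a piece at distance exactly $d$ from leaving. If all of the player's pieces are at distance less than $d$, it bears off a farthest piece. The first player to bear off all 15 pieces wins. As in \cite{witter}, there is no doubling cube.

We call the player who moves first White. A \emph{dice sequence} is a finite sequence of rolls, used alternately by White and Black. As the usual rules require, its first roll is not a double. We keep the names of \cite{witter} for the two settings with known rolls.

\begin{definition}[Standard USKR: unknown strategy, known rolls]
The input is a dice sequence, visible to both players. Starting from the opening position, does Black have a strategy that wins before the sequence ends, against every strategy of White?
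\end{definition}

\begin{definition}[Standard KSKR: known strategy, known rolls]
The input is a dice sequence and a table that gives White's play for each position and roll. Starting from the opening position, can Black win against this table before the sequence ends?
\end{definition}

There are finitely many positions, so the table adds only a constant to the size of the input. In all the instances we construct, the game can be won by one of the players before the rolls run out. Thus nothing depends on how unfinished games are scored.

\section{\NC-Completeness}\label{sec:nc}
In this section the dice sequence is written out roll by roll. We multiply permutations from left to right, and we use the following result.

\medskip\noindent\textbf{Barrington's Theorem \cite{barrington}.}
\emph{Let $A$ be a language in \NC\ and let $\pi$ be a 5-cycle in $S_5$. To each input $x$ one can assign elements $g_1,\dots,g_m\in S_5$ whose product is $\pi$ if $x\in A$ and is the identity otherwise. Here $m$ is polynomial in $|x|$ and depends only on $|x|$, and each $g_j$ depends on just one bit of $x$.}
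\medskip

The uniform version is in \cite{bis}. We also use the standard fact that every regular language is in \NC.

\begin{theorem}\label{thm:nc}
With listed rolls, Standard USKR and Standard KSKR are \NC-Complete under \AC\ reductions.
\end{theorem}

\begin{proof}
Both problems are in \NC\ by Lemma~\ref{lem:regular} below. For hardness, we single out five positions with Black to move. For reasons that will appear, we name them by the elements of
\[
X=\{0,1,2,5,7\},
\]
and we identify $S_5$ with the permutations of $X$. We use three kinds of gadgets, each a sequence of rolls.
\begin{itemize}
\item The \emph{opening gadget} $O$ begins with $\roll{65}$. If White plays this six from point $24$, Black can force a win before $O$ ends. Otherwise, every legal way of playing $O$ leads to position $0$ (Lemma~\ref{lem:opening}).
\item For each $g\in S_5$ there is a \emph{permutation gadget} $B_g$, whose forced play takes each position $i\in X$ to $g(i)$. These gadgets all have the same length (Lemma~\ref{lem:group}).
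\item The \emph{final gadget} is $F=\roll{66}\;\roll{66}$. White wins it from position $0$ and Black wins it from position $1$ (Lemma~\ref{lem:final}).
\end{itemize}
Let $\pi=(0\;1\;2\;5\;7)$. Given $g_1,\dots,g_m$ whose product is $\pi$ or the identity, consider the dice sequence
\begin{equation}\label{eq:dice}
O\;B_{g_1}\cdots B_{g_m}\;F .
\end{equation}
Suppose the product is $\pi$. Either White plays the first six from $24$ and loses during $O$, or play reaches position $1$ just before $F$. So Black wins against every strategy.

Suppose the product is the identity. If White opens with $13\to7\to2$, play reaches position $0$ just before $F$, whatever either player does afterwards. So White wins.

Fix any table for White that opens with $13\to7\to2$. Then \eqref{eq:dice} is a yes-instance of either problem exactly when the product is $\pi$. Apply this to the elements supplied by Barrington's Theorem. Since the gadgets $B_g$ have a common length, each roll of \eqref{eq:dice} depends on at most one input bit. The reduction is therefore in \AC.
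\qed
\end{proof}

\begin{lemma}\label{lem:regular}
The dice sequences that Black wins form a regular language. The same is true against each fixed table for White.
\end{lemma}

\begin{proof}
Let a position include the player to move, and let finished positions be unchanged by all rolls. For a roll $r$ and a set $A$ of positions, let $\Phi_r(A)$ be the set of positions from which Black can ensure that the position after $r$ lies in $A$. On Black's turn this means that some legal play leads into $A$. On White's turn it means that all legal plays do, or that the play in the table does.

Let $A_0$ be the set of finished positions won by Black. Black wins $r_1\cdots r_t$ exactly when the opening position belongs to
\begin{equation}\label{eq:backward}
\Phi_{r_1}(\Phi_{r_2}(\cdots\Phi_{r_t}(A_0)\cdots)).
\end{equation}
There are finitely many sets of positions, so a finite automaton can evaluate \eqref{eq:backward} by reading from right to left. Regular languages are closed under reversal.
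\qed
\end{proof}

We now build the gadgets. Suppose each player has one piece left. Let $u$ be Black's point and let $25-v$ be White's point, so that $u$ and $v$ are the distances travelled from the bar. While $u+v\le 24$ the pieces have not passed each other, and the \emph{gap} between them is $25-u-v$.

A \emph{state} is a pair of integers $(U,V)$ with $U\ge0$, $V\ge1$ and $U+V\le6$. Table~\ref{tab:states} numbers the 21 states by residues modulo 21. A position with Black to move \emph{represents} $(U,V)$ if
\[
u=4U-\varepsilon\ \text{ with }\ \varepsilon\in\{0,1,2,3\},\qquad v=4V .
\]
It is \emph{exact} if $\varepsilon=0$, which is automatic when $U=0$. By \emph{position $i$} we mean the exact position representing state $i$.

\begin{table}[h]
\centering
\caption{The 21 states. The maps $e$ and $\tau$ are defined in Lemma~\ref{lem:swap}.}
\label{tab:states}
\begin{tabular}{|c|ccccccccccc|}
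\hline
$i$ & 0&1&2&3&4&5&6&7&8&9&10\\
$(U,V)$ & (0,1)&(1,2)&(2,3)&(0,4)&(1,5)&(2,1)&(3,2)&(0,3)&(1,4)&(0,5)&(0,6)\\
$e(i)$ & 11&12&13&8&--&18&19&16&17&4&--\\
$\tau(i)$ & 0&1&2&18&--&7&8&5&6&14&--\\
\hline
$i$ & 11&12&13&14&15&16&17&18&19&20&\\
$(U,V)$ & (1,1)&(2,2)&(3,3)&(4,1)&(0,2)&(1,3)&(2,4)&(3,1)&(4,2)&(5,1)&\\
$e(i)$ & 5&6&--&20&1&2&--&14&--&--&\\
$\tau(i)$ & 15&16&--&9&11&12&--&3&--&--&\\
\hline
\end{tabular}
\end{table}

A \emph{round} is a roll for Black followed by a roll for White. We call play \emph{forced} if each turn has only one possible resulting position. Let $R$ be the round $\roll{11}\;\roll{11}$.

\begin{lemma}\label{lem:cycle}
From a position representing state $i$, the play of $R$ is forced and leads to a position representing state $i+1$. If the first position is exact, so is the second.
\end{lemma}

\begin{proof}
The gap is $25-4(U+V)+\varepsilon$. It lies between $1$ and $4$ if $U+V=6$, and it is at least $5$ otherwise. Black takes four single steps. Since $U\le5$, the piece ends on a point at most $24$ and is not borne off. It captures exactly when $U+V=6$. So the pair becomes $(U+1,V)$ if $U+V\le5$ and $(U+1,0)$ if $U+V=6$, and $\varepsilon$ is unchanged.

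The new pair has first coordinate at least $1$ and sum at most $6$, so the same argument applies to White. White adds one to the second coordinate and captures exactly when the sum is $6$. A capture resets both the first coordinate and $\varepsilon$ to $0$. Altogether,
\[
(U,V)\longmapsto
\begin{cases}
(U+1,V+1) & \text{if } U+V\le4,\\
(0,V+1) & \text{if } U+V=5,\\
(U+1,1) & \text{if } U+V=6 \text{ and } U\le4,\\
(0,1) & \text{if } (U,V)=(5,1).
\end{cases}
\]
This takes each state in Table~\ref{tab:states} to the next one, and takes state $20$ to state $0$.
\qed
\end{proof}

Double ones thus drive the two pieces around a cycle of length 21. One other roll is enough to break the cyclic order. Let
\[
T=\roll{32}\;\roll{11}\;R^9 .
\]

\begin{lemma}\label{lem:swap}
Let state $i$ be $(U,V)$ with $U+V\le5$. Let $e(i)$ be the number of the state $(U+1,V)$, and put $\tau(i)=e(i)+10$. From position $i$, the play of $T$ is forced and leads to position $\tau(i)$.
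\end{lemma}

\begin{proof}
The gap is at least $5$, so the points two and three steps ahead of Black are empty. Both orders of playing $\roll{32}$ therefore give the same position. Black ends on
\[
4U+5=4(U+2)-3\le21,
\]
and captures exactly when the gap is $5$, that is, when $U+V=5$. The pair becomes $(U+2,V)$ if $U+V\le4$ and $(U+2,0)$ if $U+V=5$, now with $\varepsilon=3$. This is the pair that Black's $\roll{11}$ produces from state $(U+1,V)$.

As in Lemma~\ref{lem:cycle}, White's $\roll{11}$ then leads to a position representing $e(i)+1$, and $R^9$ leads to one representing $e(i)+10$. The states with $U=0$ are $0,3,7,9,10,15$, and any nine consecutive residues include one of them. So the position becomes exact during $R^9$ and remains exact.
\qed
\end{proof}

The values in Table~\ref{tab:states} show that $\tau$ fixes $0$, $1$ and $2$, and acts on the rest of its domain as
\[
(3\;18)\,(5\;7)\,(6\;8)\,(9\;14)\,(11\;15)\,(12\;16).
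\]
It is undefined at $4,10,13,17,19,20$, so we must never play $T$ from those positions.

\begin{lemma}\label{lem:group}
There is a constant $L$ with the following property. For every permutation $g$ of $X$, there is a sequence $B_g$ of exactly $L$ rounds whose play from each position $i\in X$ is forced and leads to position $g(i)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:swap}, $T$ acts on $X$ as the transposition $(5\;7)$. Now consider
\[
C=R^{7}\,T\,R^{2}\,T\,R^{9}\,T\,R^{5}\,T\,R^{9}\,T\,R^{12}\,T\,R^{19}\,T\,R^{14}.
\]
Table~\ref{tab:trace} follows the five positions through $C$. Every entry to which $T$ is applied lies in the domain of $\tau$. So play is forced, and $C$ acts on $X$ as the 5-cycle $(0\;7\;1\;2\;5)$.

A transposition and a 5-cycle generate $S_5$. Since the group is finite, every $g$ is realized by a concatenation of copies of $T$ and $C$.

It remains to equalize the lengths. The sequences $T^2$ and $R^{21}$ act as the identity on $X$, and they have 20 and 21 rounds. Every integer that is at least $380$ is a sum of 20's and 21's. Choose a concatenation for each $g$, let $L$ exceed all their lengths by at least $380$, and pad each one to $L$ rounds.
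\qed
\end{proof}

\begin{table}[h]
\centering
\caption{The images of $(0,1,2,5,7)$ during $C$. Each row adds $j$ modulo 21 to the previous result and then, except in the last row, applies $\tau$.}
\label{tab:trace}
\begin{tabular}{|c|c|c|}
\hline
$j$ & After $R^j$ & After $T$\\
\hline
7 & $(7,8,9,12,14)$ & $(5,6,14,16,9)$\\
2 & $(7,8,16,18,11)$ & $(5,6,12,3,15)$\\
9 & $(14,15,0,12,3)$ & $(9,11,0,16,18)$\\
5 & $(14,16,5,0,2)$ & $(9,12,7,0,2)$\\
9 & $(18,0,16,9,11)$ & $(3,0,12,14,15)$\\
12 & $(15,12,3,5,6)$ & $(11,16,18,7,8)$\\
19 & $(9,14,16,5,6)$ & $(14,9,12,7,8)$\\
14 & $(7,2,5,0,1)$ & \\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:final}
With the rolls $F=\roll{66}\;\roll{66}$, White wins from position $0$ and Black wins from position $1$.
\end{lemma}

\begin{proof}
In position $0$, Black is on the bar and White is on $21$. Black moves through $6,12,18$ to $24$ without capturing. White then moves through $15,9,3$ and bears off. In position $1$, Black is on $4$, moves through $10,16,22$, and bears off.
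\qed
\end{proof}

Finally, we connect these positions to the start of the game. The opening gadget $O$ consists of the 35 rolls in Table~\ref{tab:opening}, followed by $R^{11}$. It has 57 rolls in all.

\begin{table}[h]
\centering
\caption{The first 35 rolls of $O$. The positions shown are those after each stage when White does not play the first six from $24$.}
\label{tab:opening}
\begin{tabular}{|c|c|l|l|l|}
\hline
Stage & First to roll & Rolls & Black & White\\
\hline
1 & White & $\roll{65}\;(\roll{55})^{11}$ & $1^2\;19^5\;22^8$ & $24^2\;6^5\;3^7\;2$\\
2 & White & $\roll{65}\;\roll{55}$ & $1^2\;19\;22^8\;24^4$ & $\onbar\;13\;6^5\;3^7\;2$\\
3 & White & $(\roll{11}\;\roll{66})^5$ & $24$ & $\onbar^2\;6^5\;3^7\;2$\\
4 & White & $\roll{61}$ & $\onbar$ & $24\;19\;6^5\;3^7\;2$\\
5 & Black & $(\roll{33}\;\roll{66})^5$ & $\onbar$ & $1$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:opening}
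If White plays the first six of $O$ from point $24$, Black can force a win before $O$ ends. Otherwise, every legal way of playing $O$ from the opening position leads to position $0$.
\end{lemma}

\begin{proof}
The first six is played from $24$, $13$ or $8$. Besides this six, Stage~1 gives White 21 fives and Black 24 fives. Suppose first that the six is played from $13$ or $8$.

\emph{Stage 1.} The pieces on $1$ and $6$ block each other's fives, as do those on $19$ and $24$. These pieces cannot move, so neither player can bear off. Black's other eight pieces need 13 fives to reach $22$. White's other eight pieces need 12 fives, after which seven are on $3$ and one is on $2$. Black lands only on $17$ and $22$, and White only on $8$, $7$, $3$ and $2$, so these moves do not interfere. Each player has enough fives and must make all of these moves. The remaining fives are unplayable.

\emph{Stage 2.} White has no legal five, and the only legal six is $24\to18$. The only legal five is then $18\to13$. This leaves a single White piece on $24$. Black's only legal five is now $19\to24$, which captures it. Black must make this move four times.

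\emph{Stage 3.} White is on the bar and cannot enter with a one while Black has two or more pieces on $24$. Black receives 20 sixes. The first six of them must move both rear pieces along $1\to7\to13\to19$, capturing the piece on $13$. The other 14 bear off three pieces from $19$, eight from $22$ and three from $24$, in that order. Black still has four pieces on $24$ before the last roll, so White never moves.

\emph{Stage 4.} White has two pieces on the bar and must enter them on $19$ and $24$. This captures Black's last piece.

\emph{Stage 5.} Black cannot enter with a three while White has two or more pieces on $3$. White receives 20 sixes. The first six of them must be the moves $24\to18\to12\to6$ and $19\to13\to7\to1$. The other 14 bear off six pieces from $6$, seven from $3$ and one from $2$, in that order. White still has three pieces on $3$ before the last roll, so Black never moves.

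Black is now to move with $u=0$ and $v=24$. This is position $10$, and $R^{11}$ takes it to position $0$ by Lemma~\ref{lem:cycle}.

\smallskip
Now suppose that White plays the first six from $24$. The other piece on $24$ cannot use the five, because $19$ is blocked. Black captures it at once with $19\to24$. The pieces on $1$ and $6$ still block each other's fives. Black has 18 legal fives in all and ends Stage~1 with $1^2\;22^8\;24^5$.

White's pieces on $18$, $13$ and $8$ need 16 fives to reach $3$, counting the five of the first roll. The captured piece needs four fives to travel through $20,15,10$ to $5$, and one more to be borne off. None of these moves is obstructed or captures a piece. No other five is legal, since the pieces on $6$ prevent a five from bearing off a piece on $3$. These moves use exactly White's 21 fives, so White ends Stage~1 with $6^5\;3^9$.

In Stage~2, White bears off one piece from $6$ and cannot play the five. Black cannot move. White's first $\roll{11}$ in Stage~3 cannot capture anything, since Black has two pieces on $1$. Black then moves both of these pieces to $13$, and there is no further contact. Black's 20 sixes leave one piece, on $24$, and the first roll of Stage~5 bears it off. After Stage~2, White has a total distance of $4\cdot6+9\cdot3=51$ to cover. The rolls in Stages~3 and~4 cover at most $5\cdot4+7=27$. So Black finishes first.
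\qed
\end{proof}

\section{PSPACE-Completeness}\label{sec:pspace}
In this section the rolls are described rather than listed. We first define the description and the problem that we reduce from.

\begin{definition}[Rolls given by a circuit]
Fix an encoding of rolls by five bits, in which every string denotes some roll. A Boolean circuit with $k$ inputs and five outputs describes the sequence of $2^k$ rolls obtained by evaluating it at $t=0,\dots,2^k-1$.
\end{definition}

Each individual roll can thus be computed in polynomial time, without knowing the earlier rolls or the state of the game.

\begin{definition}[QBF]
The input is a Boolean formula $\varphi$ in an even number $n$ of variables. The problem is to decide whether $\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,\varphi$ is true.
\end{definition}

QBF is PSPACE-Complete \cite{stockmeyer}.

\begin{theorem}\label{thm:pspace}
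With rolls given by a circuit, Standard USKR and Standard KSKR are PSPACE-Complete under polynomial-time reductions.
\end{theorem}

\begin{proof}
For membership, evaluate \eqref{eq:backward} from the last roll to the first. This requires a $k$-bit counter, space to evaluate the circuit, and one set of positions. The set has constant size.

For hardness, take an instance of QBF. Lemma~\ref{lem:qbf} below gives elements $g_1,\dots,g_m$ of $S_5$, with $m=5^n$, whose product is $\pi$ if the instance is true and is the identity otherwise. Form the dice sequence \eqref{eq:dice}, and append copies of $\roll{66}$ until its length is a power of two. For Standard KSKR, use the same fixed table as before. By the proof of Theorem~\ref{thm:nc}, Black wins exactly when the instance is true.

Roll number $t$ can be computed in polynomial time from $\varphi$ and $t$. If $t<57$, look it up in $O$. Otherwise write $t-57=2L(j-1)+b$ with $0\le b<2L$. If $j\le m$, compute $g_j$ and output roll number $b$ of $B_{g_j}$, counting from zero. If $j>m$, output $\roll{66}$. The standard simulation of algorithms by circuits turns this procedure into a circuit in polynomial time.
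\qed
\end{proof}

The next lemma is Barrington's commutator construction, applied to a formula of exponential size as in \cite{cai,hertrampf}. We include the proof for completeness.

\begin{lemma}\label{lem:qbf}
For each instance of QBF there are $g_1,\dots,g_{5^n}\in S_5$ whose product is $\pi$ if the instance is true and is the identity otherwise. The element $g_j$ can be computed in polynomial time from $\varphi$ and the binary expansion of $j$.
\end{lemma}

\begin{proof}
For a binary string $a$ of length $n$, let $f(a)=\varphi(a)$. For a shorter string, let $f(a)=\neg(f(a0)\wedge f(a1))$. Two levels of this recursion give
\[
f(a)=\bigl(f(a00)\wedge f(a01)\bigr)\vee\bigl(f(a10)\wedge f(a11)\bigr),
\]
so the value of $f$ on the empty string is the truth value of the instance.

On the letters $1,\dots,5$, the 5-cycles $\alpha=(1\,2\,3\,4\,5)$ and $\beta=(1\,3\,5\,4\,2)$ satisfy $\alpha\beta\alpha^{-1}\beta^{-1}=(1\,3\,2\,5\,4)$. All 5-cycles are conjugate in $S_5$. So for every 5-cycle $\sigma$ we can fix 5-cycles $\alpha_\sigma,\beta_\sigma$ with $\alpha_\sigma\beta_\sigma\alpha_\sigma^{-1}\beta_\sigma^{-1}=\sigma^{-1}$.

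We define a word $G(a,\sigma)$ of length $5^{n-|a|}$ whose product is $\sigma$ if $f(a)$ is true and is the identity otherwise. If $|a|=n$, it is the appropriate single letter. If $|a|<n$, let
\[
G(a,\sigma)=G(a0,\alpha_\sigma)\;G(a1,\beta_\sigma)\;G(a0,\alpha_\sigma^{-1})\;G(a1,\beta_\sigma^{-1})\;P,
\]
where $P$ is the letter $\sigma$ followed by $5^{n-|a|-1}-1$ identity letters. The first four blocks multiply to $\sigma^{-1}$ if $f(a0)$ and $f(a1)$ are both true, and to the identity otherwise. Hence $G(a,\sigma)$ has the required product.

Let $g_1\cdots g_{5^n}$ be $G(a,\pi)$ for the empty string $a$. To find $g_j$, read the $n$ base-five digits of $j-1$, starting with the most significant. Each digit selects one of the five blocks. We either enter a block $P$, where the remaining digits determine the letter, or reach a string of length $n$ and evaluate $\varphi$ once.
\qed
\end{proof}

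\section{The Role of Captures}\label{sec:capture}
In this section we consider the variant in which a piece may not land on any opposing piece. The players still block each other, and games can still be arbitrarily long because rolls can be unplayable. Nevertheless, the problem falls into \AC, the class decided by circuits of constant depth, polynomial size and unbounded fan-in.

\begin{theorem}\label{thm:capture}
With listed rolls, Standard USKR is in \AC\ for the variant without captures. It is not in \AC\ for the ordinary game.
\end{theorem}

\begin{proof}
The second statement follows from Theorem~\ref{thm:nc}, because parity is in \NC\ but not in \AC\ \cite{furst}.

For the first, let the \emph{count} of an arrangement of pieces be the total distance that the pieces of both players must travel to leave the board. It is 334 at the start. Without captures, every turn on which a piece moves lowers it.

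Let $w(q,t)$ say that Black can win from arrangement $q$ when roll number $t$ is next. The parity of $t$ determines the player to move. If $q$ is finished, $w(q,t)$ is a constant. Otherwise let $t'\ge t$ be the first turn on which the player to move has a legal move in $q$. If there is no such turn, $w(q,t)$ is false. If there is, $w(q,t)$ is the disjunction (for Black) or conjunction (for White) of $w(q',t'+1)$ over the arrangements $q'$ reachable on that turn. Each such $q'$ has smaller count than $q$.

For each candidate $t'$ and each value of its roll, the condition that this case occurs is a conjunction of tests on single rolls. So the predicates for each count can be computed from those for smaller counts in constant depth and polynomial size. There are at most 335 counts.
\qed
\end{proof}

\section{Conclusion}
Backgammon with known rolls needs no generalization to be hard. From the usual opening position, deciding whether a player can win is \NC-Complete for listed rolls and PSPACE-Complete for rolls given by a circuit. For the standard board and these two input formats, this also answers the question in \cite{witter} of which classes contain the problems.

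These are worst-case results about the rolls. With fair dice, ordinary backgammon ends with probability one however it is played, by a theorem of McMullen \cite{zare}. We make no claim about the difficulty of playing with random dice.

Our gadgets use only five of the 21 exact positions at a time, and only two of the 30 pieces. It would be interesting to determine the largest $k$ for which forced play on the standard board realizes every permutation of some $k$ positions.

\end{document}
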